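# Multiple recruitment can outperform a single chain in respondent-driven sampling

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Respondent-driven sampling (RDS) estimates disease prevalence by following referrals and weighting participants by inverse degree. Goel and Salganik showed, in a network model with equal degrees, that allowing several recruits per participant inflates variance. A single chain is now known to minimize the variance of every ordinary sample average. We show that this conclusion does not extend to the standard, self-normalized RDS estimator, and we bound how badly it can fail. We use the usual Markov model, with a stationary seed and a fixed recruitment tree of $n$ nodes.

If the two groups of the Goel–Salganik model have unequal sizes, with parameters depending on $n$, a single chain can have variance of order $n^{-1/2}$ while a binary tree has mean squared error $O(1/n)$. In a second network, the same gap in mean squared error holds for every tree of height at most $n^{1/4}$ and every trait with prevalence between $1/4$ and $3/4$.

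Conversely, on every network, the chain's mean squared error is at most a constant times the sum of the tree's mean squared error, the tree's relative bias for the mean degree, and $1/n$. When all degrees lie between $1/\rho$ times the mean and twice the mean, the largest factor by which a tree can reduce the worst-case mean squared error, down to the level $1/n$, is therefore of order $\min\{\rho,\sqrt n\}$.

KEY WORDS: design effect; hidden populations; importance sampling; multiple recruitment; respondent-driven sampling; tree-indexed Markov chains

## 1. INTRODUCTION

Many of the populations at greatest risk of HIV cannot be listed, and so cannot be surveyed by conventional methods. Respondent-driven sampling reaches them through their own social ties [1], and it has been adopted for disease surveillance around the world [2]. Each participant receives coupons with which to recruit others. Since well-connected people are recruited more often, the standard estimator weights each response by the reciprocal of the respondent's degree and divides by the total weight [3].

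A basic design question is how many coupons to give out. Goel and Salganik [4] viewed RDS as Markov chain Monte Carlo importance sampling and analyzed a population made of two equal groups. They found that branching recruitment increases variance, sometimes enough to slow its rate of decay, and they recommended working toward fewer coupons. Rohe [5] established the corresponding threshold for general networks, and Li and Rohe [6] proved central limit theorems below it. Roch and Rohe [7] showed that generalized least squares restores the $1/n$ rate on a fixed network. The strongest comparison of designs that we know is due to Weibel [8]: for a stationary reversible chain, the path minimizes the variance of a sample average among all trees of the same size.

The RDS estimator, however, is a ratio of two sample averages. This makes no difference in the models of [4], where everyone has the same degree and the denominator is constant. With unequal degrees the position has been less clear. Simulations by Nesterko and Blitzstein [9] found little effect of the number of coupons, and identified occasional low-degree respondents as a source of error.

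We show that for the RDS estimator the ordering of designs can be reversed by a factor of order $\sqrt n$. One need only change the group sizes and the strength of the between-group ties in the model of [4]. We also show that this example is extremal, up to a constant, for worst-case error on networks whose largest degree is at most twice the mean. The converse rests on an inequality between the moment generating functions of a chain and of an arbitrary tree, valid for every finite reversible Markov chain in stationarity.

Section 2 fixes the sampling model. Section 3 presents two networks on which multiple recruitment wins, and Section 4 bounds its advantage on general networks. Section 5 discusses what these results mean for practice. Proofs are in Appendices A and B.

## 2. RDS ON A RECRUITMENT TREE

### 2.1. The sampling model

We adopt the model of [4]. The population $V$ has $N$ members and forms a connected network with symmetric weights $W(x,y)\ge0$. Self-edges are allowed. The degree of $x$ is $W_x=\sum_yW(x,y)$, and the mean degree is $d=N^{-1}\sum_xW_x$. The kernel $K(x,y)=W(x,y)/W_x$ is reversible with respect to $\pi(x)=W_x/(Nd)$.

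Let $T$ be a tree with root $o$ and $n\ge2$ nodes. The seed $X_o$ is drawn from $\pi$. Given $X_v$, each child of $v$ is drawn independently from $K(X_v,\cdot)$.

Single recruitment corresponds to the chain $C_n$, a path rooted at one end. We write $T_n^{\rm bin}$ for a binary tree on $n$ nodes in which every wave except possibly the last is complete. Its height is $\lfloor\log_2n\rfloor$.

### 2.2. The estimator and its error

The RDS estimator of the population mean $\mu_f=N^{-1}\sum_xf(x)$ is

$$
\hat\mu_f=\frac{\sum_{v\in T}f(X_v)/W_{X_v}}{\sum_{v\in T}1/W_{X_v}}. \tag{1}
$$

A *trait* is a function $f:V\to\{0,1\}$. For a trait we write $p$ and $\hat p$ for $\mu_f$ and $\hat\mu_f$, and $p_A$ for the prevalence within a set $A$. Define

$$
\mathrm{MSE}_T(f)=\mathbb E_T(\hat\mu_f-\mu_f)^2,\qquad R(T)=\max_{\text{traits }f}\mathrm{MSE}_T(f).
$$

Thus $R(T)$ is the accuracy that the design guarantees for every prevalence on the given network. For simple random sampling the corresponding quantity is at most $1/(4n)$. Since $\mathrm{MSE}_T$ is convex in $f$, it is bounded by $R(T)$ for all $f:V\to[0,1]$.

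Taking $f(x)=W_x$ in (1) gives the usual estimate $\hat d$ of the mean degree, namely the harmonic mean of the sampled degrees. Its relative bias is

$$
b(T)=\mathbb E_T\,\hat d/d-1,
$$

which is non-negative by Jensen's inequality. We measure the spread of the degrees by

$$
\kappa=\max_xW_x/d,\qquad \rho=d/\min_xW_x.
$$

## 3. EFFECTS OF UNEQUAL DEGREES

### 3.1. Two network models

Both of our examples are *block networks*: the population is partitioned into blocks, and $W(x,y)$ depends only on the blocks containing $x$ and $y$.

*3.1.1. An unequal two-group model.* There are two groups, with $|A|=(1-a)N$ and $|B|=aN$, where $0<a\le1/2$. Within-group edges have weight $1$, and between-group edges have weight $c\in(0,1)$. For $a=1/2$ this is the two-group model of [4], up to a rescaling of the weights. For smaller $a$, members of $B$ have fewer strong ties and hence lower degree. Put

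$$
r=\frac{a+c(1-a)}{1-a+ca},\qquad \alpha=\frac{ca}{1-a+ca},\qquad \sigma=\frac{a}{a+c(1-a)}.
$$

Here $r\le1$ is the ratio of the degree in $B$ to the degree in $A$. A member of $A$ recruits from $B$ with probability $\alpha$, and a member of $B$ does so with probability $\sigma$.

*3.1.2. A remote-group model.* Fix integers $H\ge1$, $n\ge2H^2$ and $N\ge4n$. The blocks are arranged in a line,

$$
A=L_0,\ L_1,\ \dots,\ L_H,\ B,
$$

with $|L_1|=\dots=|L_H|=2H$, $|B|=n$ and $|A|=N-n-2H^2$.

For $1\le i\le H$, the edges between $L_{i-1}$ and $L_i$ share total weight $H$ equally. The edges between $L_H$ and $B$ share total weight $1/8$ equally. Constant weights within $A$ and within $L_H$ bring the degrees in those two blocks up to $1$. There are no other edges. Everyone outside $B$ then has degree $1$, and everyone in $B$ has degree $1/(8n)$. In particular, $\kappa\le4/3$.

### 3.2. Analyzing the models

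In each model, let $\theta$ be the RDS estimate of the proportion of the population outside $A$. This one quantity controls the error for all traits.

**Lemma 3.1.** *In a block network, suppose the block $A$ has the largest degree. For every tree and every trait,*

$$
\sqrt{\mathrm{MSE}_T(f)}\le\sqrt{p_A(1-p_A)/n}+|p_A-p|+\sqrt{\mathbb E_T\theta^2}.
$$

In the two-group model, a sample with $k$ members of $B$ gives

$$
\theta=\theta(k)=\frac{k}{k+r(n-k)}.
$$

For equal groups this function is linear. For small $r$ it is strongly concave, and the size of a recruitment branch then matters in a different way. Let $s_v$ be the number of nodes in the subtree rooted at $v$, including $v$.

**Lemma 3.2.** *In the two-group model, every tree satisfies*

$$
\mathbb E_T\theta^2\le\pi(B)+\alpha\sum_{v\ne o}\theta(s_v)^2+\Big(\alpha\sum_{v\ne o}\theta(s_v)\Big)^2. \tag{2}
$$

*With $q=(1-\pi(B))(1-\alpha)^{n-1}$, the chain satisfies*

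$$
\mathrm{Var}_{C_n}(\theta)\ge q^2\alpha\sum_{\ell=1}^{n-1}\big[\theta(\ell)^2-\theta(\ell-1)^2\big](n-\ell)\,\sigma^{\ell-1}. \tag{3}
$$

For example, take $a=0.02$, $c=0.002$ and $n=511$, and let the trait be membership in $B$. Evaluating (2) and (3) shows that the variance of $\hat p$ is below $0.0025$ on the complete binary tree and above $0.0030$ on the chain. The reversal thus occurs at an ordinary sample size. It can be made much larger as $n$ grows.

**Theorem 3.1.** *In the two-group model, suppose $0<c\le1/n\le a\le1/8$. For every trait,*

$$
\sqrt{\mathrm{MSE}_{T_n^{\rm bin}}(f)}\le\sqrt{p_A(1-p_A)/n}+3a+5\sqrt c,
\qquad
\mathrm{Var}_{C_n}(\hat p)\ge\frac{(p_A-p_B)^2\,nca}{120}.
$$

*In particular, if $c=1/n$ and $n^{-1/2}\le a\le1/8$, then*

$$
R(T_n^{\rm bin})\le73a^2,\qquad R(C_n)\ge a/120. \tag{4}
$$

With $c=1/n$ and $a$ of order $n^{-1/2}$, the binary tree attains the $1/n$ rate for all traits. The chain has a design effect of order at least $\sqrt n$ for any trait whose prevalence differs between the groups by a fixed amount.

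To see why, note that both designs enter $B$ with the same probability, about $a$. A chain that enters stays for about $an$ steps, which is long enough for $B$ to acquire a constant share of the total weight. A tree usually enters near a leaf, and the study ends before $B$ can acquire much weight. The tree pays a squared bias of order $a^2$ and avoids a variance of order $a$. The same kind of trade motivates truncation of importance weights [10], but here the design makes it automatically.

The second model shows that the effect need not depend on a particular trait or a particular tree.

**Theorem 3.2.** *In the remote-group model, every $n$-node tree of height at most $H$ and every trait satisfy*

$$
\sqrt{\mathrm{MSE}_T(f)}\le\frac1{2\sqrt n}+|p_A-p|+\frac{3H}{\sqrt N}.
$$

*Every trait with $1/4\le p\le3/4$ satisfies $\mathrm{MSE}_{C_n}(f)\ge n/(700N)$.*

**Corollary 3.1.**

*(a) For each $n\ge16$ there is a network with $\kappa\le4/3$ on which*

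$$
\mathrm{MSE}_T(f)\le\frac{31}{n},\qquad \mathrm{MSE}_{C_n}(f)\ge\frac1{800\sqrt n}
$$

*for every $n$-node tree $T$ of height at most $n^{1/4}$ and every trait with $1/4\le p\le3/4$.*

*(b) For each $n\ge128$ there are a network with $\kappa\le4/3$ and a trait with $p=1/2$ for which*

$$
\mathrm{MSE}_{T_n^{\rm bin}}(f)\le\frac{4(\log_2n)^2}{n},\qquad \mathrm{MSE}_{C_n}(f)\ge\frac1{2800}.
$$

In (b) the tree is accurate only because the people it misses have almost the same prevalence as the people it reaches. In (a) no such coincidence is needed.

## 4. LIMITS TO THE BENEFIT OF MULTIPLE RECRUITMENT

We now allow an arbitrary network and an arbitrary tree. Bounding the denominator of (1) by its extreme values and applying Weibel's theorem [8] gives $\mathrm{MSE}_{C_n}(f)\le\kappa^2\rho^2\,\mathrm{MSE}_T(f)$. To improve on this, we need a comparison that is not dominated by rare, very large weights.

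For $g:V\to\mathbb R$, let $S_T(g)=n^{-1}\sum_{v\in T}g(X_v)$. For the chain $X_0,\dots,X_{n-1}$, also let

$$
\tilde S(g)=\frac1{n-1}\sum_{i=1}^{n-1}\frac{g(X_{i-1})+g(X_i)}2,
$$

the average in which the two endpoints receive half weight.

**Theorem 4.1.** *For every network, every $n$-node tree $T$ and every $g:V\to\mathbb R$,*

$$
\Big(\mathbb E_{C_n}\,e^{\tilde S(g)/2}\Big)^2\le\mathbb E_T\,e^{S_T(g)}. \tag{5}
$$

The left side is the exponential moment of the average of two independent chains of length $n$. Any Chernoff bound for a tree therefore also holds for such a pair of chains. Taking $g=-M1_A$ and letting $M\to\infty$ gives, for any subgroup $A$,

$$
\mathbb P_{C_n}(\text{the sample misses }A)^2\le\mathbb P_T(\text{the sample misses }A). \tag{6}
$$

The proof of (5) combines the usual recursion over subtrees with an exponential form of the forward–backward martingale decomposition of Lyons and Zheng [11].

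Related lower bounds on the number of homomorphisms from a tree, based on entropy, were obtained by Csikvári and Lin [12]. An example that they record shows that the square in (6) cannot simply be removed. There are a connected graph $G$ and a seven-node tree with fewer homomorphisms into $G$ than the seven-node path has, a phenomenon they credit to Leontovich [12, Remark 3.13]. Add one vertex to $G$, joined with weights that make the degrees of the original vertices equal. The probability of missing the new vertex is then proportional to the homomorphism count.

We apply (5) to the negatives of the weighted counts of infected and healthy participants. The exponentials involved are then bounded, however large the weights may be.

**Theorem 4.2.** *For every network, every $n$-node tree $T$ and every $f:V\to[0,1]$,*

$$
\mathrm{MSE}_{C_n}(f)\le20\,\mathrm{MSE}_T(f)+20\,b(T)+\frac7n. \tag{7}
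$$

Up to constants and a term of order $1/n$, a tree can outperform the chain only to the extent that it overestimates the mean degree. No assumption on the degrees or the spectral gap is needed. Corollary 3.1(b) shows that the term $b(T)$ cannot be omitted.

Degree is itself a characteristic of the respondents. A design that is accurate for all traits therefore has some control over this term. To allow for a few very well-connected individuals, put

$$
\tau(t)=\frac1N\sum_x(W_x/d-t)_+,
$$

so that $\tau(\kappa)=0$.

**Corollary 4.1.** *For every network, every $n$-node tree $T$ and every $t\ge1$,*

$$
R(C_n)\le20(1+\kappa^2\rho)\,R(T)+\frac7n, \tag{8}
$$

$$
R(C_n)\le40\,t\sqrt{R(T)}+20\,\tau(t)+\frac7n. \tag{9}
$$

For bounded $\kappa$, (8) replaces the quadratic dependence on $\rho$ by a linear one, and (9) with $t=\kappa$ does not involve $\rho$ at all. By (4), the square root in (9) is of the correct order throughout the range from $1/n$ to a constant.

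**Theorem 4.3.** *Let $n\ge64$ and $\rho_0\ge8$. Let $\Gamma(n,\rho_0)$ be the supremum of*

$$
\frac{R(C_n)}{R(T)+1/n}
$$

*over all $n$-node trees and all networks with $\kappa\le2$ and $\rho\le\rho_0$. Then*

$$
10^{-4}\min\{\rho_0,\sqrt n\}\le\Gamma(n,\rho_0)\le100\min\{\rho_0,\sqrt n\}.
$$

*The lower bound is achieved by a binary tree on an unequal two-group network.*

## 5. CONCLUSION

### 5.1. Summary

Table I compares three designs on the network of Corollary 3.1(a). The roles that single and multiple recruitment play in [4] are exchanged: the branching design has the usual rate, and the chain has a slower one.

Table I. Mean squared error on the network of Corollary 3.1(a), for any trait with $1/4\le p\le3/4$.

| Design | Mean squared error |
|---|---|
| Simple random sampling | at most $1/(4n)$ |
| RDS, any tree of height at most $n^{1/4}$ | at most $31/n$ |
| RDS, single recruitment | at least $1/(800\sqrt n)$ |

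This is as far as the reversal can go when $\kappa$ is bounded. By (9), if some tree estimates every prevalence with mean squared error $O(1/n)$, then the chain does so with mean squared error $O(n^{-1/2})$.

### 5.2. Implications and directions for further research

*Coupons.* Our examples do not show that more coupons are usually better. They show that the case for thin recruitment trees depends on the degree distribution as well as on bottlenecks. A large reversal requires very unequal degrees, and by (8) an unbounded one requires networks that change with $n$.

*Estimation.* The results concern the standard estimator (1), and do not say that a tree contains more information than a chain. In our examples the chain fails because a few low-degree respondents take over the weights. A study that reduces its number of coupons should therefore also examine how concentrated its weights are.

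*Assumptions.* The seed is stationary throughout, and the shape of the tree does not depend on who is recruited. Since (7) is linear, it extends by averaging to random trees drawn independently of the participants. The examples do not rely on weighted edges or on repeated participation (see the end of Appendix A). The bounds of Section 4 are proved only for sampling with replacement.

*Open questions.* We have not optimized constants. We do not know whether the restriction on $\kappa$ is needed for the $\sqrt n$ upper bound in Theorem 4.3. Nor do we know the smallest exponent that can replace $2$ in (6).

## APPENDIX A: PROOFS FOR THE NETWORK MODELS

In a block network, the probability of a sample $(X_v)$ depends only on its block labels. The labels form a tree-indexed Markov chain. Given the labels, the $X_v$ are independent and uniform on their blocks.

### Proof of Lemma 3.1

Set $Y_v=f(X_v)$ if $X_v\in A$. Otherwise let $Y_v$ be the value of $f$ at a fresh uniform member of $A$. Given the labels, the $Y_v$ are independent Bernoulli($p_A$) variables, so their average $\bar Y$ satisfies $\mathbb E(\bar Y-p_A)^2=p_A(1-p_A)/n$.

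All samples in $A$ receive the same normalized weight $\omega$ in (1), and these weights total $1-\theta$. Since $A$ has the largest degree, $\omega\le1/n$. Each of $\hat p$ and $\bar Y$ therefore equals $\omega\sum_{v:X_v\in A}Y_v$ plus a remainder in $[0,\theta]$. Hence $|\hat p-\bar Y|\le\theta$, and the triangle inequality in $L^2$ finishes the proof. □

### Proof of Lemma 3.2

Generate the labels using independent Bernoulli($\alpha$) variables $I_v$, with the rule that a node $v$ whose parent is in $A$ lies in $B$ exactly when $I_v=1$.

If the seed is in $A$, every sample in $B$ belongs to the subtree of some $v$ with $I_v=1$. Thus $k\le\sum_{v\ne o}I_vs_v$. The function $\theta(k)=k/(rn+(1-r)k)$ is increasing and concave on $[0,\infty)$ and vanishes at zero, so it is subadditive. Consequently

$$
\theta^2\le1\{X_o\in B\}+\Big(\sum_{v\ne o}I_v\,\theta(s_v)\Big)^2.
$$

Taking expectations gives (2).

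For the chain, $q=\mathbb P(k=0)$. By Cauchy–Schwarz, $(\mathbb E\theta)^2\le(1-q)\mathbb E\theta^2$, so $\mathrm{Var}(\theta)\ge q\,\mathbb E\theta^2$.

For $1\le i\le n-\ell$, consider the event that $X_0,\dots,X_{i-1}\in A$ and $X_i,\dots,X_{i+\ell-1}\in B$. These events are disjoint, and each has probability at least $q\alpha\sigma^{\ell-1}$. Hence

$$
\mathbb P(k\ge\ell)\ge(n-\ell)\,q\alpha\sigma^{\ell-1}. \tag{A1}
$$

Substituting into $\mathbb E\theta^2=\sum_{\ell=1}^n[\theta(\ell)^2-\theta(\ell-1)^2]\,\mathbb P(k\ge\ell)$ gives (3). □

### Proof of Theorem 3.1

Since $c\le a\le1/8$, degrees in $A$ lie in $[7N/8,N]$ and degrees in $B$ lie in $[aN,2aN]$. It follows that

$$
a\le r\le\tfrac{16}7a,\qquad ca\le\alpha\le2ca,\qquad \pi(B)\le\frac{ar}{1-a}\le3a^2. \tag{A2}
$$

*The tree.* Let $H=\lfloor\log_2n\rfloor$. For $s\le n$ we have $\theta(s)\le\min\{1,s/(an)\}$. Wave $j$ has at most $2^j$ nodes, each with $s_v\le2^{H-j+1}\le2n/2^j$. Therefore

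$$
\sum_{v\ne o}\theta(s_v)^2\le\sum_{j:\,2^j\le2/a}2^j+\sum_{j:\,2^j>2/a}\frac{4}{a^22^j}\le\frac8a.
$$

The subtrees rooted in a given wave are disjoint, so $\sum_{v\ne o}s_v\le nH$ and $\sum_{v\ne o}\theta(s_v)\le H/a$. Since $H^2\le2n$ and $c\le1/n$, (2) gives

$$
\mathbb E\theta^2\le3a^2+16c+4c^2H^2\le3a^2+24c.
$$

Lemma 3.1 and the bound $|p_A-p|\le a$ now give the first claim.

*The chain.* Take $\ell=\lceil an\rceil$. Since $an\ge1$, we have $\ell\le2an\le n/4$. From (A2) and the definition of $\sigma$,

$$
\theta(\ell)\ge\frac14,\qquad q\ge1-3a^2-2a\ge0.7,\qquad \sigma^{\ell-1}\ge(1+c/a)^{-an}\ge e^{-1}.
$$

By (A1),

$$
\mathrm{Var}(\theta)\ge q\,\theta(\ell)^2\,\mathbb P(k\ge\ell)\ge\frac{0.49}{16}\cdot\frac{3n}4\cdot\frac{ca}e\ge\frac{nca}{120}.
$$

The conditional mean of $\hat p$ given the labels is $p_A+(p_B-p_A)\theta$. Hence $\mathrm{Var}(\hat p)\ge(p_A-p_B)^2\,\mathrm{Var}(\theta)$, which is the second claim.

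Under the conditions of (4), the first claim gives $\sqrt{R(T_n^{\rm bin})}\le8.5a$. The second, applied to $f=1_B$, gives $R(C_n)\ge a/120$. □

### Proof of Theorem 3.2

The total degree is $N-n+1/8$, which lies between $3N/4$ and $N$. Thus

$$
\pi(A^c)\le\frac{2H^2+1/8}{3N/4}\le\frac{3H^2}N,\qquad \pi(B)\ge\frac1{8N}.
$$

*The tree.* If the seed is in $A$, a tree of height at most $H$ cannot reach $B$, and all sampled degrees equal $1$. Hence in all cases

$$
\theta^2\le\theta\le1\{X_o\notin A\}+\frac1n\sum_v1\{X_v\notin A\}.
$$

By stationarity, $\mathbb E\theta^2\le2\pi(A^c)\le6H^2/N$. Now apply Lemma 3.1.

*The chain.* Let $k$ be the number of visits to $B$, so that $\mathbb Ek\ge n/(8N)$. The labels perform a birth-and-death chain. The resistance from $A$ to $L_H$ is $H\cdot(1/H)=1$, and the resistance from $L_H$ to $B$ is $8$. By the gambler's ruin formula, a walk from $L_H$ reaches $B$ before $A$ with probability $1/9$. After a visit to $B$, the expected number of further visits before reaching $A$ is therefore $1/8$.

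For a walk started in $A$, stationarity bounds the probability of being in $B$ at any given time by $\pi(B)/\pi(A)=1/(8|A|)$. Since $|A|\ge2n$, such a walk makes at most $1/16$ visits in expectation during $n$ steps. The strong Markov property now gives

$$
\mathbb E\,k(k-1)\le2\Big(\frac18+\frac1{16}\Big)\mathbb Ek=\frac38\,\mathbb Ek.
$$

Since $1\{k=1\}\ge k-k(k-1)$, we obtain $\mathbb P(k=1)\ge5n/(64N)$.

When $k=1$, the single respondent from $B$ has normalized weight $8n/(9n-1)>8/9$. Then $\hat p$ is within $1/9$ of either $0$ or $1$, so $|\hat p-p|\ge1/4-1/9=5/36$. Therefore

$$
\mathrm{MSE}_{C_n}(f)\ge\Big(\frac5{36}\Big)^2\frac{5n}{64N}\ge\frac n{700N}.\qquad\square
$$

### Proof of Corollary 3.1

For (a), take $N=\lceil n^{3/2}\rceil$ and $H=\lfloor n^{1/4}\rfloor$. Then $N\ge4n$ and $2H^2\le n$. Every trait has $|p_A-p|\le|A^c|/N\le2/\sqrt n$, so Theorem 3.2 bounds the tree's root mean squared error by $5.5/\sqrt n$. The bound for the chain follows from $N\le(65/64)n^{3/2}$.

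For (b), take $N=4n$ and $H=\lfloor\log_2n\rfloor$, so that $2H^2\le n$. Choose $2n$ infected individuals, of whom $\lfloor|A|/2\rfloor$ are in $A$. Then $p=1/2$ and $|p_A-p|\le1/(4n)$. Theorem 3.2 bounds the tree's root mean squared error by $2H/\sqrt n$, and bounds the chain's mean squared error below by $1/2800$. □

### Unweighted networks and sampling without replacement

Suppose the weights of an example are rational, and scale the nonzero ones to be large integers. Replace each individual by $M$ copies with the same trait, where $M$ is even and exceeds every weight. For $x\ne y$ with $W(x,y)>0$, join their copies by a connected $W(x,y)$-regular bipartite graph. Join the copies of $x$ among themselves by a $W(x,x)$-regular graph.

Uniform recruitment on this simple graph gives $\hat p$ exactly its original distribution. The probability that anyone is sampled twice is at most $n^2/\min_xW_x$, which the scaling makes arbitrarily small. For these traits, sampling without replacement therefore changes the errors by an arbitrarily small amount.

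## APPENDIX B: PROOFS OF THE GENERAL BOUNDS

### Proof of Theorem 4.1

Write $Kh(x)=\sum_yK(x,y)h(y)$, and let $T_v$ be the subtree rooted at $v$. Define

$$
w_v(x)=\log\mathbb E\Big[\exp\Big(\frac1n\sum_{u\in T_v}g(X_u)\Big)\,\Big|\,X_v=x\Big].
$$

Then $\mathbb E_Te^{S_T(g)}=\mathbb E_\pi e^{w_o}$. The branches below $v$ are conditionally independent, so

$$
w_v=\frac gn+\sum_{u\text{ a child of }v}\log Ke^{w_u}. \tag{B1}
$$

Average over the nodes other than the root, setting

$$
F=\frac1{n-1}\sum_{v\ne o}w_v,\qquad G=\frac1{n-1}\sum_{v\ne o}\log Ke^{w_v}.
$$

Summing (B1) over all $v$ gives

$$
F-G=\frac{g-w_o}{n-1}. \tag{B2}
$$

Hölder's inequality with $n-1$ equal exponents gives, pointwise on $V$,

$$
Ke^F\le e^G. \tag{B3}
$$

Now let $X_0,\dots,X_{n-1}$ be the stationary chain, and put

$$
M_+=\sum_{i=1}^{n-1}\big[F(X_i)-G(X_{i-1})\big],\qquad M_-=\sum_{i=1}^{n-1}\big[F(X_{i-1})-G(X_i)\big].
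$$

Successive conditioning and (B3) show that $\mathbb Ee^{M_+}\le1$. By reversibility, $M_-$ has the same distribution as $M_+$. By (B2), $(M_++M_-)/2=\tilde S(g)-\tilde S(w_o)$, so

$$
\tfrac12\tilde S(g)=\tfrac14M_++\tfrac14M_-+\tfrac12\tilde S(w_o).
$$

Hölder's inequality with exponents $4,4,2$ yields

$$
\mathbb Ee^{\tilde S(g)/2}\le\big(\mathbb Ee^{\tilde S(w_o)}\big)^{1/2}.
$$

Finally, $\tilde S(w_o)$ is a convex combination of the variables $w_o(X_i)$, and each $X_i$ has distribution $\pi$. Jensen's inequality gives $\mathbb Ee^{\tilde S(w_o)}\le\mathbb E_\pi e^{w_o}$, which proves (5). □

### Proof of Theorem 4.2

*Step 1: elementary inequalities.* Let

$$
\psi(y)=e^{-y}-1+y,\qquad \phi(y)=\min\{y^2,|y|\}.
$$

The function $\psi$ is convex and non-negative. On $[0,\infty)$ it is increasing and at most $y$. The ratio $\psi(y)/y^2=\int_0^1(1-s)e^{-sy}\,ds$ is decreasing. Since $\psi(1/2)>0.1$ and $\psi(-1)<1$,

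$$
\min\{1,y^2\}\le10\,\psi(y/2)\ \text{ for all }y,\qquad \psi(y)\le\phi(y)\ \text{ for }y\ge-1. \tag{B4}
$$

The function $\sqrt\phi$ is concave and increasing in $|y|$, hence subadditive. Together with the definition of $\phi$, this gives

$$
\phi(y+z)\le2\phi(y)+2\phi(z),\qquad \phi(\lambda y)\le\lambda\phi(y)\ \text{ for }0\le\lambda\le1. \tag{B5}
$$

*Step 2: one non-negative function.* Let $g\ge0$ have mean $m=\mathbb E_\pi g\le1$. For a centered variable $Y$ we have $\mathbb Ee^{-Y}=1+\mathbb E\psi(Y)$. Applying (5) to $m-g$ therefore gives

$$
\mathbb E\,\psi\Big(\frac{\tilde S(g)-m}2\Big)\le\frac12\,\mathbb E_T\,\psi\big(S_T(g)-m\big).
$$

The ordinary chain average is

$$
S_{C_n}(g)=\frac{n-1}n\tilde S(g)+\frac1nJ,\qquad J=\frac{g(X_0)+g(X_{n-1})}2.
$$

Since $J\ge0$ and $\mathbb EJ=m$, we have $\mathbb E\psi((J-m)/2)\le e^{m/2}-1\le0.7m$. Convexity of $\psi$ then gives

$$
\mathbb E\,\psi\Big(\frac{S_{C_n}(g)-m}2\Big)\le\frac12\,\mathbb E_T\,\psi\big(S_T(g)-m\big)+\frac{0.7m}n. \tag{B6}
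$$

*Step 3: the ratio.* Put $g_1(x)=f(x)d/W_x$ and $g_2(x)=(1-f(x))d/W_x$. These functions are non-negative, with means $m_1=\mu_f$ and $m_2=1-\mu_f$ under $\pi$. For either design, write $S$ for the sample average and set

$$
y_j=S(g_j)-m_j,\qquad U=S(g_1)+S(g_2)=d/\hat d,\qquad \delta=\hat\mu_f-\mu_f.
$$

Then $y_j\ge-1$, $\mathbb EU=1$ and $S(g_1)=U\hat\mu_f$. Hence

$$
y_1=\delta+\hat\mu_f(U-1),\qquad y_2=-\delta+(1-\hat\mu_f)(U-1). \tag{B7}
$$

In particular, $\delta=(1-\hat\mu_f)y_1-\hat\mu_fy_2$, so $|\delta|\le\max_j|y_j|$. Also $|\delta|\le1$. By (B4),

$$
\delta^2\le10\,\psi(y_1/2)+10\,\psi(y_2/2). \tag{B8}
$$

In the other direction, (B4), (B5) and (B7) give

$$
\psi(y_1)+\psi(y_2)\le4\delta^2+2\phi(U-1). \tag{B9}
$$

Apply (B8) on the chain, then (B6) to $g_1$ and $g_2$, and then (B9) on the tree. The result is

$$
\mathrm{MSE}_{C_n}(f)\le20\,\mathrm{MSE}_T(f)+10\,\mathbb E_T\phi(U-1)+\frac7n. \tag{B10}
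$$

Considering $U\le2$ and $U>2$ separately shows that $\phi(U-1)\le2(U-1)^2/U$. Since $\mathbb E_TU=1$,

$$
\mathbb E_T\frac{(U-1)^2}U=\mathbb E_T\frac1U-1=b(T). \tag{B11}
$$

Substituting into (B10) proves (7). □

### Proof of Corollary 4.1

The function $x\mapsto W_x/(\kappa d)$ takes values in $[0,1]$, so $\mathbb E_T(1/U-1)^2\le\kappa^2R(T)$. Since $U\le\rho$, (B11) gives

$$
b(T)=\mathbb E_T\big[U(1/U-1)^2\big]\le\rho\kappa^2R(T).
$$

Maximizing (7) over traits proves (8).

For (9), let $h(x)=W_x/d$, and let $\delta_t$ be the error of the RDS estimator on $T$ for the function $\min\{h,t\}$. This function takes values in $[0,t]$, so $\mathbb E_T|\delta_t|\le t\sqrt{R(T)}$. Its population mean is at most $1$. Therefore

$$
1=S_T\Big(\frac{\min\{h,t\}}h\Big)+S_T\Big(\frac{(h-t)_+}h\Big)\le U(1+|\delta_t|)+S_T\Big(\frac{(h-t)_+}h\Big).
$$

It follows that

$$
(1-U)_+\le|\delta_t|+S_T\Big(\frac{(h-t)_+}h\Big),
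$$

and the last term has expectation $\tau(t)$. Because $\mathbb E_TU=1$,

$$
\mathbb E_T\phi(U-1)\le\mathbb E_T|U-1|=2\,\mathbb E_T(1-U)_+\le2t\sqrt{R(T)}+2\tau(t).
$$

Insert this into (B10), maximize over traits, and use $R(T)\le t\sqrt{R(T)}$. □

### Proof of Theorem 4.3

Suppose $\kappa\le2$ and $\rho\le\rho_0$. By (8), the ratio is at most $20+80\rho_0\le100\rho_0$. By (9) with $t=2$ and the inequality $2\sqrt{R(T)}\le\sqrt n\,(R(T)+1/n)$, the ratio is also at most $40\sqrt n+7\le100\sqrt n$.

For the lower bound, let $m=\min\{\rho_0,\sqrt n\}\ge8$. Take the two-group model with $c=1/n$ and $a=1/\lfloor m\rfloor$. It has $\kappa\le1/(1-a)\le2$ and $\rho\le1/a\le\rho_0$. Since $1/n\le a^2$, (4) gives

$$
\frac{R(C_n)}{R(T_n^{\rm bin})+1/n}\ge\frac{a/120}{74a^2}=\frac{\lfloor m\rfloor}{8880}\ge\frac{8m}{9\cdot8880}>10^{-4}m.\qquad\square
$$

## REFERENCES

1. Heckathorn DD. Respondent-driven sampling: a new approach to the study of hidden populations. *Social Problems* 1997; **44**(2):174–199.
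2. Malekinejad M, Johnston L, Kendall C, Kerr L, Rifkin M, Rutherford G. Using respondent-driven sampling methodology for HIV biological and behavioral surveillance in international settings: a systematic review. *AIDS and Behavior* 2008; **12**(S1):105–130.
3. Volz E, Heckathorn DD. Probability-based estimation theory for respondent-driven sampling. *Journal of Official Statistics* 2008; **24**(1):79–97.
4. Goel S, Salganik MJ. Respondent-driven sampling as Markov chain Monte Carlo. *Statistics in Medicine* 2009; **28**(17):2202–2229.
5. Rohe K. A critical threshold for design effects in network sampling. *Annals of Statistics* 2019; **47**(1):556–582.
6. Li X, Rohe K. Central limit theorems for network driven sampling. *Electronic Journal of Statistics* 2017; **11**(2):4871–4895.
7. Roch S, Rohe K. Generalized least squares can overcome the critical threshold in respondent-driven sampling. *Proceedings of the National Academy of Sciences* 2018; **115**(41):10299–10304.
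8. Weibel J. Ergodic theorem for branching Markov chains indexed by trees with arbitrary shape. *Journal of Applied Probability* 2025; **62**(3):1089–1104.
9. Nesterko S, Blitzstein J. Bias-variance and breadth-depth tradeoffs in respondent-driven sampling. arXiv:1210.6059, 2012.
10. Ionides EL. Truncated importance sampling. *Journal of Computational and Graphical Statistics* 2008; **17**(2):295–311.
11. Lyons TJ, Zheng W. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 1988; **157–158**:249–271.
12. Csikvári P, Lin Z. Graph homomorphisms between trees. arXiv:1307.6721, 2013.
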